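\documentclass[aps,pra,preprint,amsmath]{revtex4}
\usepackage{amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\renewcommand*{\Re}{\mathop{\mathrm{Re}}\nolimits}
\renewcommand*{\Im}{\mathop{\mathrm{Im}}\nolimits}
\newcommand*{\abs}[1]{\lvert{#1}\rvert}
\newcommand*{\nm}[1]{\lVert{#1}\rVert}
\newcommand*{\opn}[1]{\lVert{#1}\rVert_\mathrm{op}}
\newcommand*{\bra}[1]{\langle{#1}\rvert}
\newcommand*{\ket}[1]{\lvert{#1}\rangle}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\C}{\mathbb{C}}
\newcommand*{\cB}{\mathcal{B}}
\newcommand*{\cP}{\mathcal{P}}

\begin{document}
\title{Exact error exponent of the multiparameter Hamiltonian estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability of failure in estimating a Hamiltonian that depends linearly on several parameters is studied, for noiseless evolution with unrestricted ancillae and controls.
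For a Euclidean error tolerance $\delta$ and in the limit of a large search radius, we show that the least failure probability decays with the total time $T$ as $e^{-2\varrho\delta T+o(T)}$, where $\varrho$ is the radius of the largest ball inside the joint numerical range of the generators.
The generators need not commute, and many-channel procedures approach this exponent without feedback.
Up to universal factors, lowering the failure probability from $0.05$ to $p$ adds $\ln(1/p)/\varrho\delta$ to the required time.
The exponent can be far smaller than that of the hardest one-parameter subproblem.
Over all $d$-level models and all error norms, the largest ratio between the two is asymptotically $2d/\pi$, and it falls to $(2/\pi)\ln d$ when time can be reversed under coherent control.
\end{abstract}
\maketitle

\section{Introduction}
The precision of quantum metrology is traditionally measured by a variance and bounded by the quantum Fisher information.
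A variance, however, says little about rare and large errors.
When an estimate is used to calibrate a device or as a step in an algorithm, one needs it to lie within a tolerance $\delta$ except with a very small probability $p$.
For a single phase this problem is well understood.
It reduces to the concentration problem of Slepian and Pollak~\cite{Slepian1961}, and the optimal failure probability decays exponentially in the resource at a known rate~\cite{Imai2009,Meyer2023}.

Kura and Ueda~\cite{Kura2018} formulated the finite-error problem for an arbitrary linear model $H_\theta=\sum_{j=1}^m\theta^jX_j$ in a $d$-level system.
For orthonormal generators with $\sum_jX_j^2\propto I$, they placed the total evolution time $T$ between the orders $(md)^{1/2}/\delta$ and $md/\delta$.
They fixed $p=0.05$, on the ground that repetition reaches any smaller $p$ at a logarithmic cost.
Sharper bounds have since been obtained for particular models, notably multiple phases~\cite{Gorecki2022a,Gorecki2022b} and full tomography~\cite{Yang2020,Haah2023,He2026a,He2026b}.
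For tomography, the dependence on $p$ has recently been studied up to constant factors~\cite{QFT2026}.

We ask what stands in front of the logarithm: which property of a Hamiltonian model sets the price of confidence?
There is a natural guess.
When finitely many states are discriminated from independent copies, the error exponent is that of the hardest pair~\cite{Li2016}.
One may similarly expect the exponent of a model to be that of its hardest one-parameter subproblem.
In terms of the joint numerical range
\begin{equation}
 W=\bigl\{(\Tr\omega X_1,\dotsc,\Tr\omega X_m)\bigm|\omega\text{ is a density matrix}\bigr\},
 \label{W-defn}
\end{equation}
the guess says that the exponent is determined by the smallest width of $W$.

In this article, we show that the guess is wrong in general and that the correct quantity is the \emph{inradius} $\varrho$, the radius of the largest Euclidean ball contained in $W$.
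For every linear model, with the Euclidean error and in the limit of a large search radius, the least failure probability satisfies
\begin{equation}
 P(T,\delta)=e^{-2\varrho\delta T+o(T)}\qquad(T\to\infty).
 \label{intro-exponent}
\end{equation}
The result has a nonasymptotic form in which neither $m$ nor $d$ appears.
For all $p\le0.05$, the required time obeys
\begin{equation}
 T(\delta,p)=\Theta\Bigl(T(\delta,0.05)+\frac{\ln(1/p)}{\varrho\delta}\Bigr)
 \label{intro-additive}
\end{equation}
with universal constants, and this remains true for any search radius of at least $12\delta$.

Let us indicate why the width is the wrong quantity.
The probe state is an entire function of $\theta$, and its growth in an imaginary direction $y$ is governed by the largest eigenvalue of $H_y$.
An argument confined to one parameter must pay for both $y$ and $-y$, and therefore sees a width.
With several parameters, one can use a complex curve that goes to infinity only along the directions in which the inscribed ball touches $\partial W$.
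The main step of this article is to carry out such an argument for an arbitrary convex body without any loss in the constant.
We do so by a maximum principle on a quadric that is affine in each variable.

The inradius is half the smallest width when $W$ is centrally symmetric, and time reversal makes $W$ symmetric.
The failure of the guess is thus a consequence of time running only forward.
For the tomography of a $d$-level Hamiltonian, time reversal saves only a constant factor at $p=0.05$, whereas it raises the exponent by a factor of about $d^{1/2}$.
For arbitrary error norms, we determine the largest factor by which the guess can fail, to leading order in $d$, both with and without time reversal.

Section~\ref{sec:prelim} defines the problem and restates it in terms of band-limited functions.
Section~\ref{sec:lower} gives the lower bound on the failure probability, and Sec.~\ref{sec:upper} the matching procedures.
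Section~\ref{sec:models} treats specific models, time reversal and other norms.
The relation to earlier work is discussed in Sec.~\ref{sec:compare}.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Hamiltonian Model}
A model is given by linearly independent traceless Hermitian operators $X_1,\dotsc,X_m$ on $\C^d$.
We write $H_z=\sum_jz^jX_j$ also for complex $z$, and $z\cdot z'=\sum_jz^jz'^j$ without complex conjugation.
The model is \emph{orthonormal} if $\Tr X_jX_k=\delta_{jk}$, which we assume only where it is stated.
As in Ref.~\cite{Kura2018}, the \emph{full model} ($m=d^2-1$) and the \emph{phase estimation model} ($m=d-1$) are the orthonormal models of all traceless Hamiltonians and of all diagonal ones.

The set $W$ in \eqref{W-defn} is compact and convex, and its support function is
\begin{equation}
 h(y)=\max_{\xi\in W}\xi\cdot y=\lambda_{\max}(H_y).
\end{equation}
Since $h(y)>0$ for $y\ne0$, the origin is an interior point of $W$.
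The largest inscribed ball need not be centered at the origin.

\subsection{Estimation Procedure}
A procedure with time resource $T$ prepares a probe state
\begin{equation}
 \ket{q_\theta}=e^{-it_nH_\theta}V_n\dotsm e^{-it_1H_\theta}V_1e^{-it_0H_\theta}\ket{q_\mathrm{ini}},
 \qquad t_k\ge0,\quad\sum_kt_k\le T,
\end{equation}
and measures it to obtain an estimator $\theta^*\in\R^m$.
The unitary operators $V_k$ act on the system and an arbitrary separable ancilla.
This form includes repeated runs, measurement-based feedback, and $r$ parallel channels each driven for a time $T/r$~\cite{Kura2018}.
No restriction is placed on the number of channels or of control operations.

\subsection{Success Criterion}
Errors are measured by a norm $\nm{\cdot}$ on $\R^m$.
Our main case is the Euclidean norm, which we denote by $\abs{\cdot}$.
For a search radius $E$, we set
\begin{equation}
 P(T,\delta,E)=\inf\,\sup_{\nm{\theta}\le E}\mathbb{P}_\theta\bigl[\nm{\theta^*-\theta}>\delta\bigr],
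 \qquad P(T,\delta)=\lim_{E\to\infty}P(T,\delta,E),
\end{equation}
where the infimum runs over all procedures with time resource $T$.
The infimum of the times for which these quantities are at most $p$ is denoted by $T(\delta,p,E)$ and $T(\delta,p)$, respectively.

\subsection{Band-limited Functions}
For $s>0$, let $\cB_s$ be the class of entire functions on $\C^m$ such that
\begin{equation}
 \abs{F(x+iy)}\le Ce^{sh(y)}\qquad(x,y\in\R^m)
\end{equation}
for some $C$, and let $\cP_s=\cB_s\cap L^2(\R^m)$.
By the Paley-Wiener-Schwartz theorem \cite[Theorem~7.3.1]{Hormander}, $\cP_s$ consists exactly of the functions
\begin{equation}
 F(z)=\int_{sW}f(\xi)e^{-i\xi\cdot z}d\xi,\qquad f\in L^2(sW).
 \label{PW}
\end{equation}
Both classes are invariant under real translations, and the product of an element of $\cB_s$ and one of $\cP_{s'}$ lies in $\cP_{s+s'}$.
We define the \emph{leakage} by
\begin{equation}
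 \ell(s)=\inf_{0\ne F\in\cP_s}\frac{\int_{\nm{x}>1}\abs{F(x)}^2dx}{\int\abs{F(x)}^2dx}.
\end{equation}
By dilation, the least fraction of $\abs{F}^2$ outside a ball of radius $\delta$ is $\ell(T\delta)$ for $F\in\cP_T$.
Equation~\eqref{PW} and the Cauchy-Schwarz inequality give
\begin{equation}
 \sup_{x\in\R^m}\abs{F(x)}^2\le(2\pi)^{-m}\vol(sW)\int\abs{F}^2.
 \label{sup-bound}
\end{equation}
Taking $F\in\cP_1$ and varying the radius, we see that $\ell$ is continuous and nonincreasing, with limits $1$ at zero and $0$ at infinity.

\begin{thm}
\label{th:reduction}
For every model, every norm and all $T,T',\delta,E>0$,
\begin{equation}
 \ell\bigl((T+T')\delta\bigr)-\ell(T'E)\le P(T,\delta,E)\le\ell(T\delta).
 \label{reduction}
\end{equation}
The upper bound holds even if only many-channel procedures without feedback are allowed.
In particular, $P(T,\delta)=\ell(T\delta)$.
\end{thm}

The proof, given in Appendix~\ref{ap:reduction}, adapts known Fourier methods~\cite{Imai2009,Gorecki2020,Gorecki2022a,Gorecki2022b,Jordan2005}.
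Our task is to evaluate $\ell$.
We write
\begin{equation}
 S(p)=\min\{s\mid\ell(s)\le p\}=\delta\,T(\delta,p),\qquad A=S(0.05).
\end{equation}
Thus $A/\delta$ is the time studied in Ref.~\cite{Kura2018}, taken at a large search radius.

\section{The inradius bound on the failure probability}
\label{sec:lower}
A small leakage requires a function that is much larger inside the unit ball than outside.
We call $c\ge0$ a \emph{Remez constant} if
\begin{equation}
 \sup_{x\in\R^m}\abs{F(x)}\le e^{cs}\sup_{x\in\R^m,\ \nm{x}\ge1}\abs{F(x)}
 \label{Remez}
\end{equation}
for all $s>0$ and $F\in\cB_s$.
The following theorem shows that $\varrho$ is a Remez constant for the Euclidean norm.

\begin{thm}
\label{th:Remez}
Suppose that $F\in\cB_s$ satisfies $\abs{F(x)}\le1$ for all real $x$ with $\abs{x}\ge1$.
Then, for all real $x$ with $\abs{x}<1$,
\begin{equation}
 \abs{F(x)}\le\exp\Bigl(s\varrho\sqrt{1-\abs{x}^2}\Bigr).
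\end{equation}
\end{thm}
\begin{proof}
Let $\xi_0$ be the center of a largest inscribed ball, so that
\begin{equation}
 h(v)\ge\xi_0\cdot v+\varrho\qquad(\abs{v}=1).
 \label{ball-inside}
\end{equation}
We call $v$ a contact direction if equality holds.
The origin lies in the convex hull of the contact directions.
Otherwise some vector $u$ would satisfy $u\cdot v<0$ for all of them, and a small shift of $\xi_0$ along $u$ would make \eqref{ball-inside} strict on the whole unit sphere, so that the ball could be enlarged.
Hence there are unit vectors $v_1,\dotsc,v_n$ and weights $\alpha_k>0$ with
\begin{equation}
 \sum_k\alpha_k=1,\qquad\sum_k\alpha_kv_k=0,\qquad\sum_k\alpha_kh(v_k)=\varrho.
 \label{contact}
\end{equation}

Fix $x$ with $\abs{x}<1$ and $F(x)\ne0$, and let $\epsilon>0$.
For $w\in\C^n$, we define
\begin{align}
 z(w)&=x+\sum_kw_kv_k,\\
 Q(w)&=z(w)\cdot z(w)-\Bigl(\sum_kw_k\Bigr)^2-1,\\
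 \Phi(w)&=F\bigl(z(w)\bigr)\prod_k\frac{e^{ish(v_k)w_k}}{1-i\epsilon w_k}.
\end{align}
Since $\abs{v_k}=1$, the terms $w_k^2$ cancel in $Q$.
Thus $Q$ is a real polynomial that is affine in each variable separately.
We consider the closed set
\begin{equation}
 \mathcal{V}=\{w\in\C^n\mid Q(w)=0,\ \Im w_k\ge0\text{ for all }k\}.
\end{equation}
By \eqref{contact}, it contains the point $w^0$ with $w^0_k=i\alpha_k\sqrt{1-\abs{x}^2}$, at which $z(w^0)=x$.

On $\mathcal{V}$, the sublinearity of $h$ gives $h(\Im z(w))\le\sum_kh(v_k)\Im w_k$, and we have $\abs{1-i\epsilon w_k}\ge\max\{1,\epsilon\abs{w_k}\}$.
Therefore $\Phi$ tends to zero at infinity in $\mathcal{V}$, and $\abs{\Phi}$ attains its positive maximum on a nonempty compact set.
Let $w^*$ be a maximizer for which $\sum_k\abs{w_k}^2$ is largest.

We claim that $w^*$ is real.
Suppose that $\Im w^*_1>0$, and write $Q=aw_1+b$ with real polynomials $a,b$ in the other variables.
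If $a$ vanishes at $w^*$, then so does $b$, and we can vary $w_1$ alone within $\mathcal{V}$.
If it does not, then $w_1^*=-b/a$ is not real, so another coordinate, say $w_2^*$, is not real either.
In this case we vary $w_2$ slightly and put $w_1=-b/a$.
Either way, we obtain a nonconstant holomorphic disk in $\mathcal{V}$ centered at $w^*$.
By the maximum modulus principle, $\abs{\Phi}$ is constant on the disk, so all its points are maximizers.
However, the mean of $\sum_k\abs{w_k}^2$ over a circle of a nonconstant holomorphic disk strictly exceeds its value at the center.
This contradicts the choice of $w^*$.

It follows that $z(w^*)$ is real, and $Q(w^*)=0$ gives $\abs{z(w^*)}\ge1$.
Hence $\abs{\Phi(w^0)}\le\abs{\Phi(w^*)}\le1$.
As $\epsilon\to0$, the left-hand side tends to $\abs{F(x)}\exp(-s\varrho\sqrt{1-\abs{x}^2})$ by \eqref{contact}.
\end{proof}

By the equivalence of norms, a Remez constant exists for every norm.
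We denote the least one by $\gamma$.
The next theorem converts \eqref{Remez} into a bound on the leakage.
A direct use of \eqref{sup-bound} would introduce a volume factor depending on $m$, which we avoid by averaging over the translates of a second function.

\begin{thm}
\label{th:leakage}
For every model, every norm and every $s>0$,
\begin{equation}
 \ell(s)\ge0.95\exp\Bigl[-2\gamma\bigl(\sqrt{s}+\sqrt{A}\bigr)^2\Bigr].
 \label{leak-lower}
\end{equation}
Moreover, $\ell(s)=e^{-2\gamma s+o(s)}$ as $s\to\infty$.
\end{thm}
\begin{proof}
Let $\epsilon=\sqrt{A/s}$, and take $F\in\cP_s$ and $G\in\cP_{A/\epsilon}$ of unit $L^2$ norm.
For $a\in\R^m$ and $z\in\C^m$, we regard
\begin{equation}
 u\mapsto F(z+u)\,G(z+u-a)
\end{equation}
as a vector $\mathbf{F}_a(z)$ in $L^2(\{\nm{u}\le\epsilon\})$.
Its inner product with any fixed vector belongs to $\cB_{s+A/\epsilon}$ as a function of $z$.
For real $z$ with $\nm{z}\ge1+\epsilon$, its squared length is at most $\int_{\nm{x}\ge1}\abs{F(x)G(x-a)}^2dx$.
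We apply \eqref{Remez}, dilated to the radius $1+\epsilon$, and evaluate at $z=a$:
\begin{equation}
 \int_{\nm{u}\le\epsilon}\abs{F(a+u)G(u)}^2du
 \le e^{2\gamma(1+\epsilon)(s+A/\epsilon)}\int_{\nm{x}\ge1}\abs{F(x)G(x-a)}^2dx.
\end{equation}
Here $(1+\epsilon)(s+A/\epsilon)=(\sqrt s+\sqrt A)^2$.
Integration over $a$ yields
\begin{equation}
 \int_{\nm{u}\le\epsilon}\abs{G}^2\le e^{2\gamma(\sqrt s+\sqrt A)^2}\int_{\nm{x}\ge1}\abs{F}^2.
\end{equation}
The supremum of the left-hand side over $G$ is $1-\ell(A)=0.95$, which proves \eqref{leak-lower}.

Conversely, let $0\le c<\gamma$.
Since $c$ is not a Remez constant, there are $s_0>0$ and $K\in\cB_{s_0}$ such that $\abs{K}\le1$ for real $\nm{x}\ge1$, while $\abs{K}>e^{cs_0}$ on a nonempty open subset of $\R^m$.
For a fixed nonzero $G\in\cP_1$, the functions $K^nG$ show that $\ell(ns_0+1)\le Ce^{-2cns_0}$ with $C$ independent of $n$.
As $\ell$ is nonincreasing, the last claim follows.
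\end{proof}

\section{Efficient Procedures for High Confidence}
\label{sec:upper}
In this section the norm is Euclidean.

\subsection{The filtered probe}
Instead of repeating a procedure of moderate confidence, we multiply its amplitude by a filter whose spectrum lies in the inscribed ball.
The filter is the radial form of the classical Dolph-Chebyshev window~\cite{Dolph1946,Maas1954}.
Theorem~\ref{th:Remez} shows that the part of $W$ outside this ball cannot improve the exponent.

\begin{thm}
\label{th:main}
For every model with the Euclidean error, we have $\gamma=\varrho$, so that
\begin{equation}
 \lim_{T\to\infty}-\frac1T\ln P(T,\delta)=2\varrho\delta.
\end{equation}
Furthermore, let $0<p\le0.05$ and $B=\ln(0.95/p)/2\varrho$.
Then
\begin{equation}
 \max\bigl\{\sqrt A,\ \sqrt B-\sqrt A\bigr\}^2\le\delta\,T(\delta,p)\le\bigl(A^{2/3}+B^{2/3}\bigr)^{3/2}.
 \label{two-sided}
\end{equation}
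In particular, $(A+B)/5\le\delta\,T(\delta,p)\le\sqrt2\,(A+B)$.
\end{thm}
\begin{proof}
For $b>0$ and $\xi_0$ as in \eqref{ball-inside}, we set
\begin{equation}
 K(z)=e^{-ib\xi_0\cdot z}\cos\bigl(b\varrho\sqrt{z\cdot z-1}\bigr),
\end{equation}
which is entire because the cosine is even.
Every complex vector $\zeta$ satisfies
$2(\Im\sqrt{\zeta\cdot\zeta})^2=\abs{\zeta\cdot\zeta}-\Re(\zeta\cdot\zeta)\le2\abs{\Im\zeta}^2$.
With $\zeta=(z,i)$ and \eqref{ball-inside}, we obtain
\begin{equation}
 \abs{K(x+iy)}\le e^{b\xi_0\cdot y+b\varrho(\abs{y}+1)}\le e^{b\varrho}e^{bh(y)},
\end{equation}
and hence $K\in\cB_b$.
For real $x$, we have $\abs{K}\le1$ outside the unit ball and $\abs{K}=\cosh(b\varrho\sqrt{1-\abs{x}^2})$ inside.
Letting $b\to\infty$ gives $\gamma\ge\varrho$, and Theorem~\ref{th:Remez} gives $\gamma\le\varrho$.
The exponent now follows from Theorems~\ref{th:reduction} and~\ref{th:leakage}.

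The bound $S(p)\ge A$ is clear, and \eqref{leak-lower} at $s=S(p)$ gives $\sqrt B\le\sqrt{S(p)}+\sqrt A$.
This proves the lower bound in \eqref{two-sided}.

For the upper bound, let $0<\epsilon<1$.
We take $G\in\cP_{A/\epsilon}$ whose fraction outside the radius $\epsilon$ is arbitrarily close to $0.05$.
The product $KG$ gives
\begin{equation}
 \ell\Bigl(\frac A\epsilon+b\Bigr)\le\frac{0.05}{0.95\cosh^2(b\varrho\sqrt{1-\epsilon^2})}
 \le0.95\,e^{-2b\varrho\sqrt{1-\epsilon^2}}.
\end{equation}
The right-hand side equals $p$ for $b=B/\sqrt{1-\epsilon^2}$.
Hence $S(p)\le A/\epsilon+B/\sqrt{1-\epsilon^2}$, and we choose $\epsilon^2=A^{2/3}/(A^{2/3}+B^{2/3})$.
The last statement follows from $A\le S(p)$, $B\le4S(p)$ and the power mean inequality.
\end{proof}

Both sides of \eqref{two-sided} are $B(1+o(1))$ as $B/A\to\infty$.
The approach to the asymptotic law is therefore uniform over all models and dimensions.

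\subsection{A finite search radius}
\begin{cor}
\label{co:finiteE}
With the Euclidean error, the following statements hold for every model.
For $E>\delta$, all limit points of $-T^{-1}\ln P(T,\delta,E)$ as $T\to\infty$ lie between $2\varrho\delta$ and $2\varrho\delta/(1-\delta/E)$.
For $E\ge12\delta$ and $p\le0.05$,
\begin{equation}
 T(\delta,p)/12\le T(\delta,p,E)\le T(\delta,p).
\end{equation}
\end{cor}
\begin{proof}
One side of each statement is the upper bound in \eqref{reduction}.
For the other side of the first statement, take a small $\eta>0$ and define $T'$ by $T'E=(1+\eta)(T+T')\delta$.
The term $\ell(T'E)$ in \eqref{reduction} is then exponentially smaller than $\ell((T+T')\delta)$.
Since $T+T'=T/[1-(1+\eta)\delta/E]$, it remains to let $\eta\to0$.

For the second statement, run a procedure of tolerance $\delta$ three times.
Output the midpoint of two results that lie within $2\delta$ of each other, if there are any.
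When at least two runs succeed, such a pair exists, and every such pair contains a successful run.
The output is then within $2\delta$ of $\theta$.
This gives $\ell(6s)\le3\ell(s)^2$, and therefore $S(p)\le6S(2p)$ for $p\le0.05$.
Now suppose that $P(T,\delta,E)\le p$, and put $T'=S(p)/E$ in \eqref{reduction}.
We obtain $\ell((T+T')\delta)\le2p$, so that $T\delta\ge S(2p)-(\delta/E)S(p)\ge S(p)/12$.
\end{proof}

\section{One-parameter subproblems and time reversal}
\label{sec:models}
Let $\Delta(H)=[\lambda_{\max}(H)-\lambda_{\min}(H)]/2$.
If $\theta$ is known to be a multiple of $v$ with $\nm{v}=1$, the numerical range is an interval of inradius $\Delta(H_v)$.
The hardest one-parameter subproblem thus has the exponent $2\gamma_1\delta$, where
\begin{equation}
 \gamma_1=\min_{\nm{v}=1}\Delta(H_v).
\end{equation}
We always have $\gamma\le\gamma_1$.
Indeed, a ball of radius $\delta$ around $\theta^*$ meets the line in an interval of length at most $2\delta$, whose midpoint is an estimator for the subproblem.

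By \emph{time reversal} we mean access to $H_\theta\otimes\sigma_z$, in which a qubit controls the direction of the evolution.
This is again a linear model, whose quantities we mark by the superscript $\pm$:
\begin{equation}
 W^\pm=\conv(W\cup-W),\qquad h^\pm(y)=\opn{H_y},\qquad\gamma_1^\pm=\min_{\nm{v}=1}\opn{H_v}.
\end{equation}
For the Euclidean norm, the symmetry of $W^\pm$ and Theorem~\ref{th:main} give $\gamma^\pm=\varrho^\pm=\gamma_1^\pm$.
If the direction of each channel must be fixed in advance, at most a factor of two in time is lost.
This is because a forward and a backward channel together realize $H_\theta\otimes I-I\otimes H_\theta$, whose numerical range $W-W$ contains $W^\pm$.

\subsection{The Euclidean error}
The models in which confidence is most expensive can be classified.

\begin{thm}
\label{th:worst}
Every orthonormal model satisfies $\varrho\ge1/\sqrt{d(d-1)}$ and $\varrho^\pm\ge\gamma_1\ge1/\sqrt d$.
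The equality $\varrho=1/\sqrt{d(d-1)}$ holds if and only if $I/d$ is a convex combination of rank-one projections in the span of $I,X_1,\dotsc,X_m$.
\end{thm}
\begin{proof}
Let $\abs{v}=1$ and $\lambda=h(v)$.
The positive operator $N=\lambda I-H_v$ satisfies $\Tr N^2\le(\Tr N)^2$, that is, $d\lambda^2+1\le d^2\lambda^2$.
Hence $W$ contains the ball of radius $1/\sqrt{d(d-1)}$ around the origin.
The contact directions of this ball are those for which $N$ has rank one, namely $H_v=\sqrt{d/(d-1)}\,(I/d-\Pi)$ with a rank-one projection $\Pi$.
The ball is largest if and only if the origin lies in the convex hull of its contact directions.
Necessity was shown in the proof of Theorem~\ref{th:Remez}, and sufficiency follows by averaging \eqref{ball-inside} over these directions.

Finally, if $\mu$ is the midpoint of the extreme eigenvalues of $H_v$, then $1\le\Tr(H_v-\mu I)^2\le d\,\Delta(H_v)^2\le d\,\opn{H_v}^2$.
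\end{proof}

The equality case includes the full model and the phase estimation model, for which
\begin{equation}
 P(T,\delta)=\exp\biggl[-\frac{2\delta T}{\sqrt{d(d-1)}}+o(T)\biggr].
 \label{full-exponent}
\end{equation}
This exponent is at least $\sqrt{d-1}$ times smaller than that of every one-parameter subproblem.
The gap already appears for two phases in a three-level system, where $W$ is an equilateral triangle and $\varrho=2\gamma_1/3$.

In both models, a Hamiltonian with $\lfloor d/2\rfloor$ pairs of opposite eigenvalues of equal size shows that $\varrho^\pm\le1/\sqrt{d-1}$.
Appendix~\ref{ap:A} verifies that $A$ and $A^\pm$ are both of order $m\sqrt d$.
Theorem~\ref{th:main} and Corollary~\ref{co:finiteE} then give the time at every confidence level.

\begin{cor}
\label{co:full}
For the full model and the phase estimation model with the Euclidean error, $p\le0.05$ and $E\ge12\delta$,
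\begin{equation}
 T(\delta,p,E)=\Theta\Bigl(\frac{m\sqrt d+d\ln(1/p)}{\delta}\Bigr),\qquad
 T^\pm(\delta,p,E)=\Theta\Bigl(\frac{m\sqrt d+\sqrt d\ln(1/p)}{\delta}\Bigr).
\end{equation}
\end{cor}

\subsection{Other error norms}
The cancellation of the squares in the proof of Theorem~\ref{th:Remez} relies on the Euclidean norm.
For other norms, even a symmetric $W$ can have $\gamma<\gamma_1$.
The following theorem identifies the largest possible loss.

\begin{thm}
\label{th:norms}
For every model on $\C^d$ and every error norm,
\begin{equation}
 \frac{\pi-o(1)}{2d}\le\frac{\gamma}{\gamma_1}\le1,\qquad
 \frac{\pi-o(1)}{2\ln d}\le\frac{\gamma^\pm}{\gamma_1^\pm}\le1,
 \label{norm-ratios}
\end{equation}
where $o(1)$ depends only on $d$ and vanishes as $d\to\infty$.
For the full model and the phase estimation model with the norm $\nm{\theta}=\opn{H_\theta}$,
\begin{equation}
 \gamma=\frac{\pi+o(1)}{2d},\qquad\gamma^\pm=\frac{\pi+o(1)}{2\ln d}.
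 \label{op-values}
\end{equation}
The first formula in \eqref{op-values} also holds for the norm $\nm{\theta}=\Delta(H_\theta)$.
Consequently, both lower bounds in \eqref{norm-ratios} are asymptotically attained.
\end{thm}

The proof is given in Appendix~\ref{ap:norms}.

\section{Comparison with previous results}
\label{sec:compare}
\subsection{Single phase estimation}
For $m=1$, the quantity $1-\ell(s)$ is the largest prolate spheroidal eigenvalue, whose asymptotics is classical~\cite{Fuchs1964}.
Its application to phase estimation is due to Imai and Hayashi~\cite{Imai2009}.
Meyer et al.~\cite{Meyer2023} developed a general finite-sample framework and obtained the optimal rate for a phase on the circle.
For one parameter, Theorem~\ref{th:main} reproduces the known exponent $2\Delta(X_1)\delta$.
The concentration problem in which $W$ is a ball is also classical~\cite{Slepian1964}.
The new point is that an arbitrary convex body has exactly the exponent of its inscribed ball.
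We have not found this statement, or Theorem~\ref{th:Remez} for nonsymmetric bodies, in the literature.

\subsection{Estimation at a fixed confidence}
Repeating the procedure of Ref.~\cite{Kura2018} gives the time $O(md\ln(1/p)/\delta)$.
By Theorems~\ref{th:main} and~\ref{th:worst}, the true asymptotic coefficient of $\ln(1/p)/\delta$ is less than $d/2$ for every orthonormal model, whatever the number of parameters.

The term $m\sqrt d/\delta$ in Corollary~\ref{co:full} has the order known from the mean squared error of multiple phases~\cite{Gorecki2022a} and from tomography~\cite{Yang2020,Haah2023,He2026a}.
We claim no novelty for it, and derive it only because our resource and success criterion differ from those of these works.

\subsection{Tomography at a high confidence}
The confidence of unitary tomography is amplified in Ref.~\cite{Haah2023} by repetition.
Theorems~7.6 and~7.7 of Ref.~\cite{QFT2026} give upper and lower query bounds with an additive dependence on $\ln(1/p)$, according to which $p=e^{-d}$ costs only a constant factor more than $p=1/3$.
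That lower bound does not allow inverse queries.
These are the closest multiparameter results that we know.
They concern tomography and hold up to constant factors, whereas Theorem~\ref{th:main} covers every linear Hamiltonian model and gives the exact constant.
The order $1/d$ in \eqref{op-values} is consistent with them.
We note that our procedures use arbitrarily short evolutions, and so do not give query bounds for a fixed unitary.

\subsection{Time reversal}
Tang and Wright~\cite{Tang2025} showed that inverses are needed for fast amplitude amplification and estimation.
Allen et al.~\cite{Allen2026} determined the advantage of time reversal in Hamiltonian certification at a constant failure probability, where it reaches a factor of order $d^{1/2}$.
For estimation in the full model with the Euclidean error, Corollary~\ref{co:full} shows that the advantage is bounded at $p=0.05$ and grows to the same order as $p\to0$.
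With the operator norm, the ratio of the exponents in \eqref{op-values} is as large as $d/\ln d$.

\section{Conclusion}
We have determined the error exponent of every linear Hamiltonian model for the Euclidean error and a large search radius.
It equals the tolerance times the diameter of the largest ball inside the joint numerical range.
The same ball gives the additive law \eqref{intro-additive} with universal constants.
Feedback does not improve the exponent, while time reversal raises it to the one-parameter value of the reversible model.

Three matters are left open.
At a fixed finite search radius, we have located the exponent only within a factor of $1-\delta/E$.
For a general norm, it is characterized by the least Remez constant, for which we have no closed formula.
Finally, we have not optimized the number of channels or the size of the ancilla needed to approach it.

\appendix
\section{The proof of Theorem~\ref{th:reduction}}
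\label{ap:reduction}
\emph{The lower bound.}
We use a band-limited prior, following the one-parameter argument of Ref.~\cite{Gorecki2020}.
A solution of $\partial_t\ket\psi=-iH_{x+iy}\ket\psi$ satisfies
$\partial_t\langle\psi|\psi\rangle=2\bra\psi H_y\ket\psi\le2h(y)\langle\psi|\psi\rangle$.
Hence the probe state extends to an entire function $\ket{q_z}$ of length at most $e^{Th(\Im z)}$.

We partition the outcome space $\R^m$ into countably many Borel cells of diameter at most $\eta$.
Let $a_j$ be a point of the $j$th cell and $M_j$ the corresponding measurement operator, with $\sum_jM_j=I$.
For $G\in\cP_{T'}$ of unit $L^2$ norm, every component of $G(z)M_j^{1/2}\ket{q_z}$ belongs to $\cP_{T+T'}$.
We apply the definition of $\ell$ to each component, translated by $a_j$, and sum over the components and over $j$:
\begin{equation}
 \ell\bigl((T+T')(\delta+\eta)\bigr)\le\sum_j\int_{\nm{\theta-a_j}>\delta+\eta}\abs{G(\theta)}^2\bra{q_\theta}M_j\ket{q_\theta}\,d\theta.
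\end{equation}
If $\nm{\theta-a_j}>\delta+\eta$, every outcome in the $j$th cell is a failure.
The right-hand side is therefore at most
\begin{equation}
 \sup_{\nm\theta\le E}\mathbb{P}_\theta\bigl[\nm{\theta^*-\theta}>\delta\bigr]+\int_{\nm\theta>E}\abs{G}^2.
\end{equation}
We let $\eta\to0$ and take the infimum over $G$ and over the procedures.

\emph{The upper bound.}
We imprint a linear phase on a register and read it by a Fourier measurement, as in gradient estimation~\cite{Jordan2005}.
By density, it suffices to treat $F\in\cP_T$ for which $f$ in \eqref{PW} is continuous on $\R^m$ and supported in $TW$.
For each point $\xi$ of the finite set $\epsilon\mathbb{Z}^m\cap TW$, we choose a unit vector $\ket{\phi_\xi}\in\C^d\otimes\C^d$ in which $X_j\otimes I$ has the expectation value $\xi_j/T$.
With an ancillary label $\ket\xi$, the vectors $\ket{\tilde\xi}=\ket\xi\otimes\ket{\phi_\xi}^{\otimes r}$ are orthonormal.

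We prepare the normalized state proportional to $\sum_\xi f(\xi)\ket{\tilde\xi}$ and drive each of the $r$ channels for a time $T/r$.
As $r\to\infty$,
\begin{equation}
 \bra{\phi_\xi}e^{-iTH_\theta/r}\ket{\phi_\xi}^r=\bigl[1-i\xi\cdot\theta/r+O(r^{-2})\bigr]^r\to e^{-i\xi\cdot\theta}
\end{equation}
uniformly for $\nm\theta\le E$.
The distance between the probe state and the normalization of $\sum_\xi f(\xi)e^{-i\xi\cdot\theta}\ket{\tilde\xi}$ thus tends uniformly to zero.

Let $\ket{e_a}=\sum_\xi e^{-i\xi\cdot a}\ket{\tilde\xi}$ for $a\in[-\pi/\epsilon,\pi/\epsilon]^m$.
The operators $(\epsilon/2\pi)^m\ket{e_a}\bra{e_a}\,da$ form a measurement on the span of the $\ket{\tilde\xi}$, which we complete arbitrarily.
In the limit $r\to\infty$, the estimator $\theta^*=a$ has the density
\begin{equation}
 \frac{\bigl\lvert\epsilon^m\sum_\xi f(\xi)e^{-i\xi\cdot(\theta-a)}\bigr\rvert^2}{(2\pi)^m\epsilon^m\sum_\xi\abs{f(\xi)}^2}.
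\end{equation}
As $\epsilon\to0$, the range of $a$ eventually contains the ball of radius $E+\delta$.
The density converges to $\abs{F(\theta-a)}^2/\int\abs F^2$, uniformly for $\nm{\theta-a}\le\delta$.
This proves $P(T,\delta,E)\le\ell(T\delta)$.

The identity $P(T,\delta)=\ell(T\delta)$ follows from \eqref{reduction} by letting first $E\to\infty$ and then $T'\to0$.

\section{The evaluation of $A$ for two models}
\label{ap:A}
We show that $cm\sqrt d\le A^\pm\le A\le Cm\sqrt d$ for the full model and the phase estimation model, where $c$ and $C$ denote positive universal constants.
The middle inequality follows from $W\subset W^\pm$.
For the full model we use the standard estimate $\mathbb{E}\opn{H_g}\le C\sqrt d$, where $g$ is a standard Gaussian vector~\cite{Aubrun2017}.

Let $\Omega_m$ be the volume of the Euclidean unit ball, so that $\Omega_m^{1/m}\le C/\sqrt m$.
From \eqref{sup-bound},
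\begin{equation}
 0.95\le(A^\pm/2\pi)^m\,\Omega_m\vol W^\pm.
\end{equation}
For the full model, Urysohn's inequality~\cite{Aubrun2017} bounds $(\vol W^\pm/\Omega_m)^{1/m}$ by the mean of $\opn{H_v}$ over the unit sphere, which is at most $C/\sqrt d$.
For the phase estimation model, $W$ is isometric to the probability simplex, of volume $\sqrt d/(d-1)!$.
The Rogers-Shephard inequality $\vol(W-W)\le4^m\vol W$~\cite{Rogers1957} then gives $(\vol W^\pm)^{1/m}\le C/d$.
In both cases $A^\pm\ge cm\sqrt d$.

For a nonzero Lipschitz function $f$ supported in $W$, Markov's inequality and Plancherel's theorem give $\ell(s)\le s^{-2}\int\abs{\nabla f}^2/\int\abs f^2$.
It suffices to make the ratio of these integrals $O(m^2d)$.
On the simplex of probability vectors $(u_1,\dotsc,u_d)$, we take $f=\prod_ku_k$.
The ratio is at most the mean of $\sum_ku_k^{-2}$ under the Dirichlet distribution with all parameters equal to $3$, which is $d(3d-1)(3d-2)/2$.

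For the full model, we take
\begin{equation}
 f(\xi)=e^{-\abs\xi^2/4\nu}\max\{0,\,1-d\opn{H_\xi}\}.
\end{equation}
It is supported in $W$, since $I/d+H_\xi$ is a density matrix on its support.
We choose $\nu=c/d^3$ so that $d\,\mathbb{E}\opn{H_\xi}\le1/2$ for the centered Gaussian of covariance $\nu I$.
In units of $(2\pi\nu)^{m/2}$, we have $\int f^2\ge1/4$ by Jensen's inequality, and $\int\abs{\nabla f}^2\le m/2\nu+2d^2=O(d^5)$.

\section{The proof of Theorem~\ref{th:norms}}
\label{ap:norms}
\subsection{Lower bounds on the exponent}
\begin{lem}
\label{le:tube}
Let $\Psi$ be holomorphic with $\Re\Psi\ge0$ on the tube $\{z\mid h(\Im z)<\eta\}$.
Suppose that $\Re\Psi(0)=a$ and that $\Re\Psi(x)\ge b>a$ for all real $x$ with $\nm x\ge1$.
Then $\gamma\ge\eta(1-a/b)$.
\end{lem}
\begin{proof}
Fix $0<\eta'<\eta$ and $a<a'<b$.
For each $\xi\in\partial W$, a supporting hyperplane gives a vector $y$ with $\eta'<\xi\cdot y=h(y)<\eta$.
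By compactness and scaling, there are finitely many $y_j$ with $h(y_j)<\eta$ such that every $\xi\notin sW$ satisfies $\xi\cdot y_j>s\eta'$ for some $j$.

We put $n=s\eta'/b$ and $G(z)=e^{-n\Psi(z)-z\cdot z}$, so that $\abs{G(x+iy)}\le e^{\abs y^2-\abs x^2}$ in the tube.
Write $G(x)=\int g(\xi)e^{-i\xi\cdot x}d\xi$.
A shift of the contour and Plancherel's theorem give $\int\abs{g(\xi)}^2e^{2\xi\cdot y_j}d\xi\le C$, where constants are independent of $s$.
Restricting $g$ to $sW$ therefore yields $F\in\cP_s$ within an $L^2$ distance $Ce^{-s\eta'}$ of $G$.

The $L^2$ norm of $G$ outside the unit ball is at most $Ce^{-nb}=Ce^{-s\eta'}$.
Its total $L^2$ norm is at least $ce^{-na'}$, by the continuity of $\Psi$ at the origin.
Since $a'<b$, the same two estimates hold for $F$ at large $s$, with other constants.
Thus $\ell(s)\le Ce^{-2s\eta'(1-a'/b)}$, and Theorem~\ref{th:leakage} gives the claim.
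\end{proof}

We first apply the lemma to an arbitrary model with the norm $\nm\theta=\opn{H_\theta}$.
Without time reversal, we take
\begin{equation}
 \Psi(z)=\Tr\arctan\frac{\eta I+iH_z}{L},\qquad\eta=d^{-2/3},\quad L=1-d^{-1/3}.
\end{equation}
In the tube, $\eta I+iH_{x+iy}$ has the positive definite Hermitian part $\eta I-H_y$, so its spectrum lies in the open right half-plane.
There the arctangent is holomorphic, and $\Re\arctan u=\frac12\arg(1-\abs u^2+2i\Re u)>0$.
Hence $\Psi$ is holomorphic with $\Re\Psi\ge0$.

For real $x$, each eigenvalue $\lambda$ of $H_x$ contributes to $\Re\Psi$ the amount
\begin{equation}
 \varphi(\lambda)=\tfrac12\arg(L^2-\eta^2-\lambda^2+2iL\eta),
\end{equation}
which increases with $\abs\lambda$.
We may thus take $a=d\varphi(0)$ and $b=(d-1)\varphi(0)+\varphi(1)$.
As $d\to\infty$, we have $\varphi(0)\sim\eta$, $\varphi(1)\to\pi/2$ and $b\sim d\eta$.
Lemma~\ref{le:tube} gives $\gamma\ge(\pi-o(1))/2d$.

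With time reversal, we use Stahl's theorem~\cite{Stahl2013}, formerly the Bessis-Moussa-Villani conjecture.
It states that for Hermitian matrices $X$ and $Y$ there is a positive measure $\mu$ on $[\lambda_{\min}(Y),\lambda_{\max}(Y)]$ such that $\Tr e^{X+\zeta Y}=\int e^{\zeta t}d\mu(t)$.
By analyticity, the identity holds for all complex $\zeta$.
In particular, $\Re\Tr e^{X+iY}\ge0$ whenever $\opn Y\le\pi/2$.
Lemma~\ref{le:tube} therefore applies to
\begin{equation}
 \Psi(z)=\Tr\cosh(\beta H_z),\qquad\beta=\ln(2d\ln d),\quad\eta=\pi/2\beta,
\end{equation}
with $a=d$ and $b=d\ln d\le\cosh\beta$ for $d\ge3$.
This gives $\gamma^\pm\ge(\pi-o(1))/(2\ln d)$.

For a general norm, we have $\gamma_1\nm\theta\le\Delta(H_\theta)\le\opn{H_\theta}$ and $\gamma_1^\pm\nm\theta\le\opn{H_\theta}$.
An operator-norm error of at most $\gamma_1\delta$, or $\gamma_1^\pm\delta$, thus implies an error of at most $\delta$.
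This proves the lower bounds in \eqref{norm-ratios}.
The upper bounds there were shown at the beginning of Sec.~\ref{sec:models}.

\subsection{Upper bounds on the exponent}
We use curves built from conjugate functions of point masses, as in the classical work of Boole and Loomis on the Hilbert transform~\cite{Loomis1946}.

\begin{lem}
\label{le:curve}
Suppose that for every $x\in\R^m$ there are finitely many $v_k\in\R^m$ and $t_k\in\R$ with $\sum_kv_k=0$ and $\sum_kh(v_k)\le c$, such that
\begin{equation}
 \Bigl\lVert x+\sum_kv_k\cot(t_k-t)\Bigr\rVert\ge1
 \label{curve}
\end{equation}
for almost every real $t$.
Then $\gamma\le c$.
\end{lem}
\begin{proof}
The function $w_k(\zeta)=i(e^{2it_k}+\zeta)/(e^{2it_k}-\zeta)$ maps the unit disk to the upper half-plane, with $w_k(0)=i$ and $w_k(e^{2it})=\cot(t_k-t)$.
For $F\in\cB_s$, the function $F(x+\sum_kw_kv_k)\prod_ke^{ish(v_k)w_k}$ is bounded and holomorphic in the disk.
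Its boundary values have modulus at most $\sup_{\nm{x'}\ge1}\abs{F(x')}$ almost everywhere, and its modulus at the center is at least $\abs{F(x)}e^{-cs}$.
Hence $c$ is a Remez constant.
\end{proof}

We now consider the full model or the phase estimation model.
Given $x$, we write $H_x=\sum_k\lambda_k\ket k\bra k$ with $\lambda_1\ge\dots\ge\lambda_d$, in a basis such that the model contains all traceless diagonal Hamiltonians.
We denote by $Z(t)$ the Hamiltonian corresponding to the vector in \eqref{curve}.

Without time reversal, let $d\ge3$ and set, for $k=1,\dotsc,d$,
\begin{equation}
 H_{v_k}=c\Bigl(\frac Id-\ket k\bra k\Bigr),\qquad t_k=\frac{\pi(k-1)}{d-1},\qquad c=\tan\frac{\pi}{2(d-1)}.
\end{equation}
Then $\sum_kv_k=0$ and $\sum_kh(v_k)=c$.
For $t_k<t<t_{k+1}$, the difference between the $k$th and $(k+1)$th diagonal entries of $Z(t)$ is
\begin{equation}
 \lambda_k-\lambda_{k+1}+c\cot(t-t_k)+c\cot(t_{k+1}-t)\ge2c\cot\frac{\pi}{2(d-1)}=2,
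\end{equation}
by the convexity of the cotangent on $(0,\pi/2]$.
These intervals cover a full period, so $\opn{Z(t)}\ge\Delta(Z(t))\ge1$ almost everywhere.
Hence $\gamma\le c=(\pi+o(1))/2d$ for both norms.

With time reversal, let $d\ge10$, and let $N$ be the largest even integer not exceeding $d/2-1$.
We can choose $N$ disjoint pairs of indices $(a_j,b_j)$, labeled by $j\in\mathbb{Z}_N$, such that $\lambda_{a_j}$ and $\lambda_{b_j}$ are both nonnegative or both negative.
Let $D_j=\ket{a_j}\bra{a_j}-\ket{b_j}\bra{b_j}$.
Let $\sigma$ be the function on $\mathbb{Z}_N$ that equals $1$ on $\{1,\dotsc,N/2\}$ and $-1$ elsewhere.
For $k\in\mathbb{Z}_N$, we set
\begin{equation}
 H_{v_k}=\frac cN\sum_j\sigma(k-j)D_j,\qquad t_k=\frac{\pi k}N,\qquad c=\frac{\pi}{2\ln(N/\pi)}.
\end{equation}
Then $\sum_kv_k=0$ and $\sum_kh^\pm(v_k)=c$.
For $t_j<t<t_{j+1}$, the coefficient of $D_j$ in $Z(t)-H_x$ is
\begin{align}
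 g&=\frac cN\sum_{n=1}^{N/2}\bigl[\cot(t_{j+n}-t)+\cot(t-t_{j+1-n})\bigr]\notag\\
 &\ge\frac{2c}N\sum_{n=1}^{N/2}\cot\frac{\pi n}N
 \ge\frac{2c}\pi\int_{\pi/N}^{\pi/2}\cot u\,du\ge\frac{2c}\pi\ln\frac N\pi=1.
\end{align}
By the choice of the pairs, one of the entries $\lambda_{a_j}+g$ and $\lambda_{b_j}-g$ has modulus at least one.
Lemma~\ref{le:curve} gives $\gamma^\pm\le c=(\pi+o(1))/(2\ln d)$ for the operator norm.

Together with the lower bounds, this proves \eqref{op-values} and its analog for $\Delta$.
Since $\gamma_1=1$ for the norm $\Delta(H_\theta)$ and $\gamma_1^\pm=1$ for the operator norm, both lower bounds in \eqref{norm-ratios} are asymptotically attained.

\end{document}
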